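# Aggregate Pseudorandom Functions over Growing Alphabets from One-Way Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The key of an aggregate pseudorandom function allows its holder to sum the function over exponentially large sets. For intervals, one-way functions suffice. For hypercubes, the published constructions need Diffie–Hellman-type assumptions and take values in the corresponding group.

We show that this gap depends on the size of the alphabet. One-way functions suffice for hypercubes in $[q]^n$, in any polynomial dimension, as soon as $q$ tends to infinity, however slowly. The range may be any explicit Abelian group, including a single bit under XOR. As a consequence, we obtain aggregation over all residue classes of an arbitrary modulus.

We also show that the construction is essentially optimal. Up to polynomial factors, security against $Q$ queries costs $Q^{(1+o(1))/\log q}$ calls to a random function per evaluation. This determines exactly which alphabet sizes admit a black-box construction.

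## 1 Introduction

A pseudorandom function (PRF) [GGM86] is a short description of a table that looks random. Cohen, Goldwasser and Vaikuntanathan [CGV15] introduced *aggregate* PRFs, whose description also yields the sum of the table over any set in a prescribed family. The sums must be correct, and the table must look random even to a distinguisher who can ask for them. These are truthful implementations of huge random objects in the sense of Goldreich, Goldwasser and Nussboim [GGN10].

The constructions of [CGV15] are of two kinds. For intervals, a telescoping sum from [GGN10] works with any PRF and any Abelian group. Applied in $n$ dimensions, it costs $2^n$ evaluations. For hypercubes, where each of $n$ coordinates is either fixed or free, they use the Naor–Reingold function [NR04] under subexponential DDH.

Cohen and Holmgren [CH15] and Abdalla, Benhamouda and Passelègue [ABP15] reduced the assumption to polynomial DDH. Their multilinear PRFs also cover alphabets of polynomial size, but the range remains a Diffie–Hellman group. For XOR over binary hypercubes, a problem posed in [GGN10], Bogdanov and Wee [BW04] gave an implementation that keeps state between queries.

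The telescoping construction costs $2^n$ whatever the alphabet, and the number-theoretic constructions only become more expensive as the alphabet grows. Neither suggests that a larger alphabet could help. We ask:

- *Does the assumption needed to aggregate over hypercubes depend on the size of the alphabet?*

For black-box constructions it does, and the bounded alphabets are the only hard ones.

### 1.1 Our Results: Constructions

Let $\lambda$ be the security parameter. A pattern $y\in([q]\cup\{\star\})^n$ defines the hypercube
$$S_y=\{x\in[q]^n: x_i=y_i \text{ whenever } y_i\neq\star\}.$$
Below, $n$ and $\log q$ are at most polynomial in $\lambda$, and $G$ is any explicit finite Abelian group (see Section 2).

**Hypercubes.** Our main result is the following.

**Theorem 1.1** (Hypercubes from one-way functions)**.** *If one-way functions exist and $q(\lambda)\to\infty$, then there is an aggregate PRF from $[q]^n$ to $G$ for all hypercubes.*

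For example, XOR over binary hypercubes can be based on one-way functions if the wildcards come in aligned blocks of $\log^*\lambda$ bits.

We describe the construction for $G=\mathbb Z_2$ and odd $q$. Treat $\star$ as an ordinary symbol. A table of answers is then consistent exactly when it has even parity along every axis-parallel line. In each coordinate $i$, split the $q+1$ symbols into random pairs, and let $B_i(a)$ name the pair containing $a$. For any function $g$, the table
$$y\mapsto g\big(B_1(y_1),\dots,B_n(y_n)\big)$$
is consistent, because the entries along each line cancel in pairs. We call this table a *layer*. The aggregate PRF is the XOR of $\lambda$ independent layers, with a PRF in place of each $g$.

A single layer is insecure, and it captures only about a $2^{-n}$ fraction of the entropy of a random table. Our main lemma shows that on any $Q$ entries, a new layer supplies on average a $Q^{-(1+o(1))/\log q}$ fraction of whatever entropy is still missing. This bound does not depend on $n$. For polynomial $Q$ and growing $q$ it is $\lambda^{-o(1)}$, so $\lambda$ layers suffice.

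**Residue Classes.** A modulus $M$ can have superpolynomially many divisors, but it has few small prime divisors. Combining layers with telescoping therefore handles every cyclic group.

**Theorem 1.2** (Residue classes from one-way functions)**.** *Let $M\le 2^{\mathrm{poly}(\lambda)}$ be given with its factorization. If one-way functions exist, there is an aggregate PRF from $\mathbb Z_M$ to $G$ for all sets $\{x:x\equiv a \pmod d\}$ with $d\mid M$.*

**Affine Subspaces.** A simpler construction supports arbitrary linear constraints, provided that the alphabet is much larger.

**Theorem 1.3** (Affine subspaces from one-way functions)**.** *If one-way functions exist and $q=\lambda^{\omega(1)}$, there is an aggregate PRF from $\mathbb F_q^n$ to $G$ for all affine subspaces.*

### 1.2 Our Results: Matching Limits

Let $t(n,q,Q)$ be the least number of bits of a secret random string that must be read per query to implement XOR over hypercubes of $[q]^n$, with advantage at most $1/4$ against $Q$ queries (Definition 2.2).

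**Theorem 1.4** (The cost of aggregation)**.** *For $q\geq64$ and $q\le Q\le q^n$,*
$$\tfrac18\,Q^{\delta'(q)}\ \le\ t(n,q,Q)\ \le\ Q^{\delta(q)}\cdot\mathrm{poly}(n,\log q),$$
*where both $\delta(q)$ and $\delta'(q)$ equal $(1+o(1))/\log q$ as $q\to\infty$.*

**Theorem 1.5** (Thresholds)**.** *Fix an explicit range $G$. A fully black-box construction of an aggregate PRF from one-way functions exists*

1. *for hypercubes in $[q_1]\times\dots\times[q_n]$, where $2\le q_1\le\dots\le q_n$, if and only if $q_{\lceil C\log\lambda\rceil}\to\infty$ for some constant $C$ (set $q_i=\infty$ for $i>n$);*
2. *for affine subspaces of $\mathbb F_q^n$, where $n\ge\lambda$, if and only if $q=\lambda^{\omega(1)}$.*

The lower bounds are short. They play the distance of a code against isoperimetry, following the sampling lower bounds of [LV12, BIL12]. On the constructive side, summing several table lookups to obtain high independence is familiar from hashing [Sie04]. The additional difficulty here is that every summand must satisfy exponentially many linear constraints exactly. A similar threshold, between constant and subconstant noise, is known for pseudorandom codes [GGW25].

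**Open Questions.** We do not construct XOR aggregation for binary hypercubes, and Theorem 1.5 excludes doing so from black-box one-way functions. Our lower bounds assume perfect correctness and a range group that does not depend on the oracle. Can these conditions be removed? What is the exact exponent in Theorem 1.4 for each fixed $q$?

**Organization.** Section 2 gives the definitions, a general security lemma and the lower bounds. Section 3 gives the constructions.

## 2 Aggregate PRF

Logarithms are in base 2. All parameters, including descriptions of fields, are computable in time $\mathrm{poly}(\lambda)$. A nontrivial finite Abelian group is *explicit* if its elements have unique encodings and, without any oracle, one can add, negate and sample within distance $2^{-\lambda}$ of uniform in polynomial time.

For $f:X\to G$, write $f(S)=\sum_{x\in S}f(x)$. All our set systems contain the singletons, so ordinary queries are a special case of aggregate queries.

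**Definition 2.1** (Aggregate PRF [CGV15])**.** *A family $\{f_k:X\to G\}$ with efficiently samplable keys is an aggregate PRF for a set system $\mathcal S$ if it satisfies:*

- **Efficient aggregation:** *For every key $k$ and every $S\in\mathcal S$, the sum $f_k(S)$ is computable in polynomial time.*
- **Pseudorandomness:** *The oracle $S\mapsto f_k(S)$, for a random key, is computationally indistinguishable from $S\mapsto f(S)$ for a uniformly random $f$.*

**Definition 2.2.** *A $t$-probe implementation assigns a function $f_R:X\to G$ to each bit string $R$ of some fixed length, so that for every $S\in\mathcal S$ the map $R\mapsto f_R(S)$ has a decision tree of depth $t$. It is $(Q,\varepsilon)$-secure if, for uniform $R$, every computationally unbounded $Q$-query distinguisher has advantage at most $\varepsilon$.*

We use two known tools. First, one-way functions give PRFs by a fully black-box construction [GGM86, HILL99]. Second, random functions give random permutations of any domain.

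**Fact 2.3** ([MR14])**.** *There is an oracle algorithm, running in time $\mathrm{poly}(\log s,\log(1/\varepsilon))$, that computes a permutation of $[s]$ for every oracle. For a random oracle, the entire permutation is within statistical distance $\varepsilon$ of uniform.*

**Balanced Tables.** Put $\Sigma_i=[q_i]\cup\{\star\}$. Call a table $F:\Sigma_1\times\dots\times\Sigma_n\to G$ *balanced* if every axis-parallel line sums to zero. Let $|y|_\star$ be the number of stars in $y$. A function $f$ on $\prod_i[q_i]$ gives the balanced table
$$F(y)=(-1)^{|y|_\star}f(S_y).\tag{1}$$
Conversely, a balanced table is determined by its star-free entries, by induction on the number of stars. So (1) is a group isomorphism between functions and balanced tables.

### 2.1 A General Security Lemma

The following form of the coefficient-H technique [Pat08] allows us to consider only fixed sets of queries.

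**Lemma 2.4.** *Let $f^*:X\to G$ be a random variable. Suppose that for every fixed family of at most $Q$ sets in $\mathcal S$ there is an event of probability at least $1-\eta$, conditioned on which the sums of $f^*$ over these sets are distributed as for a uniform function. Then every adaptive $Q$-query distinguisher has advantage at most $\eta$.*

*Proof.* We may take the distinguisher to be deterministic. Each of its possible transcripts occurs exactly when the sets listed in it have the sums listed in it. So each transcript has at least $1-\eta$ times the probability under $f^*$ that it has under a uniform function. The statistical distance is therefore at most $\eta$. $\square$

### 2.2 Impossibility for Small Alphabets

**Lemma 2.5.** *Let $|X|\ge2$. Let $\mu$ be a distribution on $\mathcal S\cup\{\emptyset\}$ such that $\Pr_{S\sim\mu}[f(S)\ne0]\ge\gamma$ for every nonzero $f:X\to G$. Then every $(|X|,1/4)$-secure $t$-probe implementation has $t\ge\gamma|X|/4$.*

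*Proof.* Let $\mathrm{sens}(R)$ count the bits of $R$ whose flip changes $f_R$. Each such flip changes the sum over $S\sim\mu$ with probability at least $\gamma$. For a fixed $S$, only the at most $t$ bits read by its tree can change the sum. Hence $\gamma\cdot\mathrm{sens}(R)\le t$.

The edge-isoperimetric inequality [Har64] says that at least $|U|\log(1/p)$ edges leave a subset $U$ of the Boolean cube of density $p$. Summing over the fibers of $R\mapsto f_R$ gives $\mathbb E[\mathrm{sens}(R)]\ge H(f_R)$, where $H$ is Shannon entropy.

A distinguisher with $|X|$ queries can read all of $f_R$. So $f_R$ can be coupled with a uniform $f$ in such a way that they differ with probability at most $1/4$. Fano's inequality gives
$$|X|\log|G|\le H(f_R)+H(f\mid f_R)\le H(f_R)+1+\tfrac14|X|\log|G|.$$
Thus $H(f_R)\ge\frac34|X|-1\ge|X|/4$. $\square$

**Hypercubes.** A nonzero balanced table in $r\geq1$ dimensions has at least two nonzero slices, each of them balanced. By induction it has at least $2^r$ nonzero entries. Fix all coordinates after the first $r$, and let $\mu$ be uniform on the patterns in the first $r$ coordinates. Lemma 2.5 shows that $(q_1\cdots q_r,1/4)$-security requires
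$$t\ \ge\ \frac14\prod_{i\le r}\frac{2q_i}{q_i+1}\ \ge\ \frac14\Big(\frac43\Big)^r.\tag{2}$$
Taking $r=\lfloor\log_qQ\rfloor$ proves the lower bound of Theorem 1.4, with $\delta'(q)=\log_q\frac{2q}{q+1}$.

**Affine Subspaces.** We use isolation as in [VV86]. Restrict the domain to $\mathbb F_q^r$. Let $\mu$ choose $d\in[r+1]$ uniformly and output the solution set of $d$ random affine equations.

If $f$ has support size $z>0$, some $d\in[r+1]$ satisfies $2z\le q^d<2zq$. For this $d$, by pairwise independence, the set contains exactly one support point with probability at least $zq^{-d}(1-zq^{-d})\ge1/(4q)$. So $(q^r,1/4)$-security requires
$$t\ \ge\ \frac{q^{r-1}}{16(r+1)}.\tag{3}$$

*Proof of necessity in Theorem 1.5.* A fully black-box construction [RTV04] is correct for every oracle. Run it with a random oracle, and let $R$ consist of the key-generation coins and the relevant oracle bits. Repeating key generation on each query gives a $\lambda^a$-probe implementation, for some constant $a$.

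Suppose the condition in item 1 fails, and take $r=\lceil3(a+1)\log\lambda\rceil$. Then $q_r$ is bounded along an infinite sequence of $\lambda$. Along this sequence $q_1\cdots q_r$ is polynomial, and (2) is eventually violated because $(4/3)^r\ge\lambda^{a+1}$.

Suppose the condition in item 2 fails, so that $q\le\lambda^b$ infinitely often for some constant $b$. Take the least $r$ with $q^{r-1}\ge\lambda^{a+1}$. For these $\lambda$ we have $r=O(\log\lambda)$ and $q^r\le\lambda^{a+1+2b}$, and (3) is eventually violated.

In both cases, a polynomial-query distinguisher that never calls the random oracle has advantage above $1/4$ for infinitely many $\lambda$. For each such $\lambda$, it has advantage at least $1/8$ on a set of oracles of measure at least $1/8$. It therefore succeeds infinitely often on a set of oracles of positive measure.

The reduction would invert all these oracles with polynomially many queries. This is impossible, because a random oracle is one-way with probability 1 against any fixed polynomial-query algorithm [IR89]. $\square$

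## 3 Constructions of Aggregate PRF

### 3.1 Hypercubes from One-Way Functions

The domain is $[q_1]\times\dots\times[q_n]$, with every $q_i\ge q\geq 64$. Define $h$, $\alpha$ and $\delta=\delta(q)$ by
$$h=\Big\lceil\frac q{\log q}\Big\rceil,\qquad\alpha=\frac12-\frac{h+2}q,\qquad\alpha\cdot(h/3)^\delta=1.\tag{4}$$
Then $h>3$, $\alpha>0$, $0<\delta<1$ and $\delta=(1+o(1))/\log q$. These quantities appear only in the analysis.

#### 3.1.1 Construction

When $|\Sigma_i|$ is odd we will need three automorphisms that sum to zero. We therefore work in $A=G\times G$, with the automorphism $\omega(a,b)=(-b,a-b)$. It satisfies $1+\omega+\omega^2=0$.

A *layer* is sampled as follows.

- For each $i$, order $\Sigma_i$ by an independent uniform permutation. Cut it into consecutive blocks of size two, except that the last block has size three if $|\Sigma_i|$ is odd. Let $B_i(a)$ be the index of the block containing $a$.
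- Give the symbols of each pair the labels $1,-1$, and those of a triple the labels $1,\omega,\omega^2$. Let $c_i(a)$ be the label of $a$.
- Choose a uniformly random function $g$ from tuples of block indices to $A$. The layer is the table
$$y\mapsto c_1(y_1)\cdots c_n(y_n)\;g\big(B_1(y_1),\dots,B_n(y_n)\big).\tag{5}$$

Let $F$ be the sum of $T$ independent layers. On query $y$, output the first component of $(-1)^{|y|_\star}F(y)$. This takes $nT$ evaluations of permutations and $T$ evaluations of random functions.

**Theorem 3.1.** *For every choice of the permutations and functions, the answers are the hypercube sums of a single function into $G$. For a random choice, every $Q$-query distinguisher has advantage at most*
$$\eta=2Q\log|G|\cdot\exp(-T/Q^{\delta}).$$

**Correctness.** The labels are commuting automorphisms of $A$, and they sum to zero on each block. Along a line in direction $i$, the argument of $g$ is constant on each block of $\Sigma_i$. Each block therefore contributes zero to the sum along the line. So every layer is balanced, and hence so is $F$. Correctness follows from (1).

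#### 3.1.2 Security

Let $Z$ be the group of balanced tables with values in $A$. Once the permutations of a layer are fixed, the tables (5) form a subgroup $D\le Z$ as $g$ varies. A uniform $g$ gives a uniform element of $D$.

Say that a homomorphism $\psi$ on $Z$ *reads at most $Q$ entries* if there is a set $Y$ of at most $Q$ patterns such that $\psi(F)$ depends only on $F|_Y$. Here $Q$ may be any positive real number.

**Lemma 3.2** (Main lemma)**.** *If a homomorphism $\psi$ from $Z$ to an Abelian group reads at most $Q$ entries, then*
$$\mathbb E\big[\log|\psi(D)|\big]\ \ge\ Q^{-\delta}\log|\psi(Z)|.$$

The proof exposes one coordinate at a time, and it cannot afford to lose even a constant factor per coordinate. Among symbols that occur rarely in $Y$, pairing loses about half of the entropy. This is repaid because each pair leaves a much smaller instance. Symbols that occur often give little reduction in size, but they are few, so they are seldom paired with each other and lose almost nothing.

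*Proof.* If $Q<1$ then $\psi=0$, so assume $Q\ge1$. We induct on $n$. For $n=0$ we have $D=Z=A$, and the claim holds.

Let $n\ge1$. Write $\Sigma=\Sigma_1$, $s=|\Sigma|$ and $c=c_1$. Let $Z'$ and $D'$ be the groups corresponding to coordinates $2,\dots,n$. An element of $Z$ is a tuple of slices $(F_a)_{a\in\Sigma}$ in $Z'$ whose sum is zero. For $P\subseteq\Sigma$, put
$$Z[P]=\{F\in Z:F_a=0\text{ for all }a\notin P\},\qquad\rho(P)=\log|\psi(Z[P])|.$$

For a block $B\subseteq\Sigma$ and $F'\in Z'$, let $\iota_B(F')\in Z[B]$ have slice $c(a)F'$ at each $a\in B$. Then $\iota_B(D')\subseteq D$. Let $w(a)$ be the number of patterns in $Y$ that start with $a$, and put $w(B)=\sum_{a\in B}w(a)$. The homomorphism $\psi\circ\iota_B$ reads at most $w(B)$ entries.

*Step 1: The contribution of one block.* Condition on the permutation of $\Sigma$. Fix any enumeration $a_1,\dots,a_s$ of $\Sigma$, chosen independently of $D'$. Put
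$$P_i=\{a_1,\dots,a_i\},\qquad K_i=\psi(Z[P_i]),\qquad\Delta_i=\rho(P_i)-\rho(P_{i-1}).$$
Since $0=K_0\le\dots\le K_s=\psi(Z)$, we have
$$\log|\psi(D)|=\sum_{i=1}^s\log\left|\frac{\psi(D)\cap K_i}{\psi(D)\cap K_{i-1}}\right|.\tag{6}$$

Say that position $i$ *closes* the block $B$ if $a_i\in B\subseteq P_i$. In that case
$$Z[P_i]=Z[P_{i-1}]+\iota_B(Z'),$$
because subtracting $\iota_B(c(a_i)^{-1}F_{a_i})$ from $F\in Z[P_i]$ clears the slice at $a_i$. So $\psi\circ\iota_B$ induces a surjection $\psi_i:Z'\to K_i/K_{i-1}$ that reads at most $w(B)$ entries.

We also have $\psi(\iota_B(D'))\subseteq\psi(D)\cap K_i$, so the $i$th term of (6) is at least $\log|\psi_i(D')|$. The induction hypothesis now gives:

> $(*)$ If position $i$ closes a block $B$ with $w(B)\le W$, where $W>0$, then the $i$th term of (6) has expectation at least $W^{-\delta}\Delta_i$ over $D'$.

All terms of (6) are nonnegative, so we may discard any that we do not use.

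*Step 2: Choosing the enumeration.* Let $b_1,\dots,b_h$ be the $h$ symbols of largest weight $w$, in nonincreasing order of weight, with ties broken in a fixed way. Call the remaining symbols *light*, and let $L$ be the set of them. Every light symbol has weight at most $Q/h$.

The partition contains at least $m=\lfloor s/2\rfloor-1-h$ pairs consisting of two light symbols. Since $s\geq q$, we have $m/s\ge\alpha$. Enumerate $\Sigma$ in three stages:

1. List $m$ of the light pairs, chosen at random and in random order, with each pair ordered at random.
2. List the rest of $L$ in random order.
3. List $b_h,b_{h-1},\dots,b_1$.

The random partition and this procedure are invariant under permutations of $L$. Averaged over the partition, the enumeration of $L$ is therefore uniform.

*Step 3: Light symbols.* For $i\le|L|$ put $r_i=\mathbb E[\Delta_i]$. Then $r_1=0$, because $Z[\{a\}]=0$, and $\sum_{i\le |L|}r_i=\rho(L)$.

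We claim that $r_2\ge r_3\ge\dots\ge r_{|L|}$. For $2\le i<|L|$, the set $P_{i+1}\setminus\{a_1\}$ contains both $a_i$ and $a_{i+1}$. Clearing the slice at $a_{i+1}$ with a table supported on these two symbols shows that
$$Z[P_{i+1}]=Z[P_i]+Z[P_{i+1}\setminus\{a_1\}].$$
Hence $K_{i+1}/K_i$ is a quotient of $\psi(Z[P_{i+1}\setminus\{a_1\}])\,/\,\psi(Z[P_i\setminus\{a_1\}])$. The sequence $(a_2,\dots,a_{i+1})$ has the same distribution as $(a_1,\dots,a_i)$. Taking logarithms and expectations gives $r_{i+1}\le r_i$, as claimed.

Since $2m+1\le|L|$, it follows that
$$r_2+r_4+\dots+r_{2m}\ \ge\ \frac12\sum_{i=2}^{2m+1}r_i\ \ge\ \frac m{|L|-1}\,\rho(L)\ \ge\ \alpha\,\rho(L).$$
Each of the positions $2,4,\dots,2m$ always closes a block of weight at most $3Q/h$. By $(*)$ and (4), their total expected contribution to (6) is at least
$$(3Q/h)^{-\delta}\alpha\,\rho(L)=Q^{-\delta}\rho(L).\tag{7}$$

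*Step 4: Heavy symbols.* The symbol $b_j$ is at position $i=s-j+1$. The sets $P_i$ and $P_{i-1}$ are fixed, so $\Delta_i$ is not random. This position closes the block $B$ of $b_j$ unless $B$ contains one of $b_1,\dots,b_{j-1}$. Two given symbols share a block with probability at most $2/(s-1)\le2/q$. So position $i$ closes $B$ with probability at least $1-2(j-1)/q$.

When it does, we have $w(B)\le3w(b_j)$ and $w(B)+(j-1)w(b_j)\le Q$. Together these give $w(B)\le3Q/(j+2)$. By $(*)$, the expected contribution of position $i$ is at least $\varphi(j)\,Q^{-\delta}\Delta_i$, where
$$\varphi(j)=\Big(1-\frac{2(j-1)}q\Big)\Big(\frac{j+2}3\Big)^{\delta}.$$
The function $\log\varphi$ is concave on $[1,h]$. Moreover $\varphi(1)=1$ and $\varphi(h)\ge\alpha(h/3)^\delta=1$. Hence $\varphi\ge1$ throughout $[1,h]$.

The heavy symbols thus contribute at least $Q^{-\delta}(\rho(\Sigma)-\rho(L))$ in total. Adding (7) gives $Q^{-\delta}\rho(\Sigma)$, which completes the induction. $\square$

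*Proof of security in Theorem 3.1.* Fix a set $Y$ of at most $Q$ patterns. Let $D_1,\dots,D_T$ be the subgroups of the $T$ layers, and put
$$C_j=Z|_Y\,\big/\,(D_1+\dots+D_j)|_Y.$$
Condition on $D_1,\dots,D_{j-1}$. The natural surjection $\psi:Z\to C_{j-1}$ reads at most $Q$ entries, and $C_j\cong C_{j-1}/\psi(D_j)$. By Lemma 3.2,
$$\mathbb E\log|C_j|\le(1-Q^{-\delta})\,\mathbb E\log|C_{j-1}|.$$

Initially $\log|C_0|\le 2Q\log|G|$, so $\mathbb E\log|C_T|\le\eta$. A nontrivial group has at least two elements, so $C_T$ is trivial with probability at least $1-\eta$.

This event depends only on the permutations. Conditioned on it, $F|_Y$ is uniform in $Z|_Y$, and by (1) the answers on $Y$ are distributed as for a uniform function. Lemma 2.4 finishes the proof. $\square$

*Proof of Theorem 1.1.* Take $T=\lambda$. Implement the permutations by Fact 2.3 with $\varepsilon=2^{-\lambda}$, and the values of each $g$ by the sampler for $G$. Draw all their random bits from one PRF, on disjoint sets of inputs. Aggregation takes polynomial time and is correct for every key.

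Replacing the PRF by a random function changes the advantage of an efficient distinguisher negligibly. So does making the polynomially many permutations and sampled values that it touches exactly uniform. For polynomial $Q$ we eventually have $Q^\delta\le\sqrt\lambda$, because $\delta\to0$. The remaining advantage is at most $\mathrm{poly}(\lambda)\,e^{-\sqrt\lambda}$ by Theorem 3.1. $\square$

*Proof of the upper bound in Theorem 1.4.* Take $G=\mathbb Z_2$ and $T=\lceil Q^\delta\ln(16Q)\rceil$, so that $\eta\le1/8$. Apply Fact 2.3 with $\varepsilon=1/(8nT)$. Since $\log Q\le n\log q$, each query reads $Q^\delta\,\mathrm{poly}(n,\log q)$ bits. $\square$

### 3.2 Mixed Alphabets and Residue Classes

A logarithmic number of additional coordinates can be handled by the telescoping construction of [GGN10, CGV15].

**Theorem 3.3.** *Let $d=O(\log\lambda)$, let $N_1,\dots,N_d\le2^{\mathrm{poly}(\lambda)}$, and suppose that $\min_iq_i\to\infty$. If one-way functions exist, there is an aggregate PRF from $\prod_{j\le d}[N_j]\times\prod_{i\le n}[q_i]$ to $G$ for all sets $I_1\times\dots\times I_d\times S_y$, where the $I_j$ are intervals.*

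*Proof.* For each $u\in\prod_j[N_j]$, let $f_u$ be an independent copy of the function of Section 3.1.1, with $T=\lambda$. Put $f_u=0$ if some $u_j=0$. Define
$$f(u,x)=\sum_{e\in\{0,1\}^d}(-1)^{e_1+\dots+e_d}f_{u-e}(x).$$
The sum over $I_1\times\dots\times I_d\times S_y$ telescopes to a signed sum of $2^d=\mathrm{poly}(\lambda)$ values $f_u(S_y)$.

The map $(f_u)_u\mapsto f$ is a bijection, inverted by prefix sums, so uniform functions $f_u$ give a uniform $f$. A fixed family of $Q$ queries touches at most $2^dQ$ copies, each on at most $Q$ patterns. By the proof of Theorem 3.1 and a union bound, Lemma 2.4 applies with error $2^dQ\eta$.

Finally, derive the random bits of all copies from one PRF as before, including $u$ in its input. $\square$

Singletons and whole alphabets are intervals. Treating the first $\lceil C\log\lambda\rceil$ coordinates as interval coordinates therefore proves sufficiency in item 1 of Theorem 1.5.

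*Proof of Theorem 1.2.* By the Chinese remainder theorem, $\mathbb Z_M=\prod_p\mathbb Z_{p^{e_p}}$. In each factor, a residue class fixes some number of the lowest base-$p$ digits and leaves the others free.

For $p>\log\lambda$, make each digit a hypercube coordinate with alphabet size $p$. For $p\le\log\lambda$, order $\mathbb Z_{p^{e_p}}$ by reversed digit strings, which turns every residue class into an interval. There are at most $\log\lambda$ primes of the second kind, so Theorem 3.3 applies. $\square$

### 3.3 Affine Subspaces

We now prove Theorem 1.3, which also gives sufficiency in item 2 of Theorem 1.5.

**Construction.** For each $d=0,\dots,n$, choose independent uniform affine maps $\Lambda_d:\mathbb F_q^n\to\mathbb F_q^d$ and $\ell_d:\mathbb F_q^n\to\mathbb F_q$. Let $g_d:\mathbb F_q\to G$ be a uniform function, implemented by telescoping so that its total $\sigma_d=g_d(\mathbb F_q)$ is available. Put $W_d=\Lambda_d^{-1}(0)$ and
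$$f(x)=\sum_{d\,:\,x\in W_d}g_d(\ell_d(x)).$$

**Correctness.** Given an affine subspace $V$, compute each $V\cap W_d$ by linear algebra. An empty intersection contributes zero. An intersection of dimension $e$ contributes $q^eg_d(z)$ if $\ell_d$ has the constant value $z$ on it, and $q^{e-1}\sigma_d$ otherwise.

**Security.** Fix $Q<q$ distinct affine subspaces, listed in nondecreasing order of dimension. Each meets any earlier one in at most a $1/q$ fraction of its points, so it has a point outside all earlier ones. The sums of a uniform function over them are therefore independent and uniform.

Now consider the construction. Let $V$ be one of these subspaces, of dimension $a$. The restriction of $(\Lambda_d,\ell_d)$ to $V$ is a uniform affine map. For each $d$, the relevant statement below fails with probability at most $2/q$.

- If $d>a$, then $V\cap W_d$ is empty.
- If $d<a$, then $(\Lambda_d,\ell_d)$ maps $V$ onto $\mathbb F_q^{d+1}$.
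- If $d=a$, then $\Lambda_a$ is a bijection on $V$, so $V\cap W_a$ is a single point $p_V$.

Conditioned on the last statement, $p_V$ is uniform in $V$. For another subspace $V'$ of dimension $a$, we thus have $p_V=p_{V'}$ with probability at most $1/q$. Distinct points collide under $\ell_a$ with probability $1/q$.

Except with probability $(2(n+1)Q+Q^2)/q$ over the affine maps, every answer is therefore
$$f(V)=g_a(\ell_a(p_V))+\sum_{d<a}q^{a-d-1}\sigma_d,$$
and the pairs $(a,\ell_a(p_V))$ are distinct. Any fewer than $q$ values of $g_a$, together with $\sigma_a$, are independent and uniform. Hence the answers are independent and uniform.

By Lemma 2.4, the advantage is negligible for polynomial $Q$ and superpolynomial $q$. Deriving the randomness from a PRF completes the proof. $\square$
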